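\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Risk-Averse and Optimistic Incentive Compatibility\\
in Second-Price Auto-bidding: A Short Proof for\\
Non-uniform Bidders and for Two Uniform Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An advertiser who gives a target cost per acquisition to an auto-bidder
may face several equilibria. Liaw and Zhu proved that, in second-price
auctions with undominated bids, understating the target improves neither
the advertiser's worst equilibrium nor its best one. These properties are
called risk-averse and optimistic auto-bidding incentive compatibility
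(RAIC and OAIC). Their result covers any number of non-uniform bidders
and, with a much longer proof, two uniform bidders.

We give a short, self-contained proof of the whole result. For two uniform
bidders it rests on two observations. The reports under which a given
allocation is an equilibrium form an interval, and the intervals of
neighboring allocations intersect. RAIC, OAIC and the existence of
equilibria then follow together. For non-uniform bidders, we derive all
three from one extension lemma.
\end{abstract}

\section{Introduction}

In auto-bidding, an advertiser states a constraint, such as a target cost
per acquisition (tCPA), and an automated agent bids for as much value as
the constraint permits \cite{abm,survey}. The agents of different
advertisers react to each other, so changing one report can move every
price in the market. It is therefore not clear that an advertiser should
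state its true target.

Alimohammadi, Mehta and Perlroth \cite{amp} showed that, in the
second-price auction (SPA), an equilibrium that follows a misreport can be
better for the advertiser than one that follows the truth. Liaw and Zhu
\cite{lz} proposed comparing worst case with worst case, which gives
risk-averse auto-bidding incentive compatibility (RAIC), and best case
with best case, which gives its optimistic counterpart (OAIC). For tCPA
bidders with undominated bids, they proved that SPA has both properties in
two settings. In the first, any number of bidders choose a separate bid on
each query. In the second, there are two bidders and each bids uniformly,
that is, it scales all its values by one multiplier.

Most of their work goes into the second setting. They eliminate the
multipliers from the equilibrium conditions, which leaves four
inequalities between ratios of partial sums of values. They then search
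through the allocations for one that satisfies all four. The argument
takes a characterization theorem and nine lemmas, including one induction
for RAIC and another for OAIC.

\subsection{Our contributions}

We reprove all four incentive theorems of \cite{lz}, in the same model and
without using any earlier result; see Table~\ref{table:results}. Our main
contribution is the proof for two uniform bidders. It has two short lemmas
and never determines which allocations are equilibria at a given report.
The proofs allow zero values and any fixed priority order for ties. They
also show that equilibria exist in both settings, so the worst and best
equilibria are well defined.

\begin{table}[ht]
\caption{Results for SPA with tCPA bidders and undominated bids}
\label{table:results}
\centering
\begin{tabular}{lllll}
\toprule
bidding & advertisers & conclusion & here & in \cite{lz}\\
\midrule
non-uniform & any number & RAIC, OAIC & Thm~\ref{thm:nonuniform} & Thms 1, 2\\
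uniform & two & RAIC, OAIC & Thm~\ref{thm:uniform} & Thms 4, 5\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our techniques.}
With two uniform bidders, the possible allocations form a list
$N_0,\dots,N_n$, ordered from worst to best for advertiser~1. We fix an
allocation $N_k$ and study the set $I_k$ of reports of advertiser~1 that
make it an equilibrium. The equilibrium conditions are linear in the
report and the two multipliers jointly, so $I_k$ is an interval.

To see that $I_{k-1}$ meets $I_k$, we choose the report and the
multipliers so that the bidders tie on the query that separates $N_{k-1}$
from $N_k$, and either would exactly break even on winning it. A small
raise by bidder~1 then gives an equilibrium with allocation $N_k$, and a
small raise by bidder~2 gives one with $N_{k-1}$. The intervals thus form
a connected chain running from $0$ to $\infty$. Reading the chain
downward gives RAIC, and reading it upward gives OAIC.

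For non-uniform bidders we keep the construction of \cite{lz}, in which
winners protect their queries with prohibitive bids. Here the only saving
is that we carry it out once, as a lemma that serves both properties.

\section{Related works}

The auto-bidding model and the use of uniform bids in truthful auctions go
back to Aggarwal, Badanidiyuru and Mehta \cite{abm}. The survey
\cite{survey} covers later work on equilibria and efficiency. Li and Tang
\cite{lt} study second-price markets in which tied queries may be split,
and give examples where value is not monotone in the reported target.

The closest work is that of Liaw and Zhu \cite{lz}, to whom the
definitions and the incentive theorems are due. Our numbering and
comparisons refer to its arXiv version, which contains the only earlier
proof we know. We follow their notation for the allocations $N_k$, and our
system \eqref{eq:E1}--\eqref{eq:E4} corresponds to their Condition~1. Both
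are transcriptions of the definition of equilibrium, and the proofs part
ways from that point.

Sorting the queries by value ratio already appears in Alimohammadi et al.\
\cite{amp}. In a model with a continuum of queries, they describe
two-bidder equilibria by a threshold at which both constraints bind
\cite[Lemma~4.4]{amp}. The break-even point in our Lemma~\ref{lem:overlap}
is a discrete counterpart of that threshold. The fact that equilibrium
conditions become linear once winners and price setters are fixed is also
familiar, and underlies the mixed-integer program of Conitzer et al.\
\cite{ckss} for pacing equilibria. Finally, comparing extremal equilibria
as a parameter varies is a classical theme, developed by Milgrom and
Roberts \cite{mr} through fixed-point arguments. We need no fixed-point
theorem here.

\section{Preliminaries}

There is a finite set $A$ of at least two advertisers, each represented by
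one bidder, and a finite set $Q$ of queries. Query $j$ is worth
$v_{i,j}\ge0$ to bidder $i$, and we write $V_i(S)=\sum_{j\in S}v_{i,j}$.
Given bids $b_{i,j}\ge 0$, SPA gives each query to a highest bidder, with
ties resolved by a fixed priority order on $A$. If $i$ wins $j$, it pays
$c_{i,j}=\max_{h\ne i}b_{h,j}$. We write an allocation as a partition
$\pi=(\pi_i)_{i\in A}$ of $Q$ into possibly empty bundles.

\paragraph{Background on auto-bidding.}
Advertiser $i$ reports a target $T_i>0$. Its bidder seeks a bundle $S$ of
largest value among those it can \emph{afford}, meaning that
\[
\sum_{j\in S}c_{i,j}\le T_iV_i(S). \tag{tCPA}
\]
As in \cite{lz}, the following assumption is in force throughout.

\begin{assumption}[Undominated bids]\label{as:undominated}
The bids satisfy $b_{i,j}\ge T_iv_{i,j}$ for all $i\in A$ and $j\in Q$,
where $T_i$ is the reported target.
\end{assumption}

\subsection{Auto-bidder equilibrium}

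Bids that satisfy Assumption~\ref{as:undominated} form an
\emph{equilibrium} if
\begin{enumerate}
\item every bidder can afford the bundle it wins, and
\item no bidder can win an affordable bundle of strictly larger value by
changing only its own bids.
\end{enumerate}
Under \emph{non-uniform bidding} there is no further restriction on bids.
Under \emph{uniform bidding}, both bids and deviations have the form
$b_{i,j}=\alpha_iv_{i,j}$ with a multiplier $\alpha_i>0$.

\subsection{Auto-bidding advertiser incentive compatibility}

Fix the reports of all advertisers other than $i$. Let $\Pi(T_i)$ be the
set of equilibrium allocations when $i$ reports $T_i$.

\begin{definition}[\cite{lz}]
An auction is RAIC if, for every instance, every advertiser $i$, all
reports of the others, and all $0<T_i'\le T_i$,
\[
\min_{\pi\in\Pi(T_i)}V_i(\pi_i)\ \ge\ \min_{\pi\in\Pi(T_i')}V_i(\pi_i).
\]
It is OAIC if the same holds with $\max$ in place of $\min$ on both sides.
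\end{definition}

Here $T_i$ is the true target and $T_i'$ is the misreport. Liaw and Zhu
measure an outcome by $T_iV_i(\pi_i)$, and the constant factor $T_i$ does
not affect either inequality.

\section{RAIC and OAIC in second price auction}

Since the priority order is arbitrary, it suffices to treat advertiser~1.
The other reports stay fixed.

\paragraph{Non-uniform bidding.}
Let $p_{i,j}=\max_{h\ne i}T_hv_{h,j}$, the lowest price that
Assumption~\ref{as:undominated} allows $i$ to face on query $j$. Call a
set $S$ \emph{admissible for $i$} if $\sum_{j\in S}p_{i,j}\le T_iV_i(S)$.
Because $c_{i,j}\ge p_{i,j}$, every bundle won in an equilibrium is
admissible for its owner. The next lemma is a converse.

\begin{lemma}\label{lem:extend}
Let $(S_i)_{i\in A}$ be disjoint, possibly empty sets of queries, with
$S_i$ admissible for $i$. Under non-uniform bidding, some equilibrium
allocation $\pi$ has $\pi_i\supseteq S_i$ for all $i$.
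\end{lemma}

\begin{proof}
Give each unassigned query $j$ to a bidder $i$ that maximizes
$T_iv_{i,j}$. This bidder has $p_{i,j}\le T_iv_{i,j}$, so the resulting
bundles $\pi_i\supseteq S_i$ are admissible. Fix $M>\max_iT_iV_i(Q)$, and
let $i$ bid $M$ on $\pi_i$ and $T_iv_{i,j}$ on every other query $j$.
These bids are undominated and produce $\pi$. Bidder $i$ pays $p_{i,j}$
for each $j\in\pi_i$, so it can afford its bundle. A more valuable bundle
contains a query outside $\pi_i$, hence costs at least $M$ and is
unaffordable.
\end{proof}

\begin{theorem}\label{thm:nonuniform}
For any number of non-uniform tCPA bidders with undominated bids, SPA has
an equilibrium at all positive reports, and it is RAIC and OAIC.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:extend} with all sets empty gives existence. Let
$T_1'\le T_1$.

Take $\pi\in\Pi(T_1)$. Lowering the report to $T_1'$ raises no $p_{i,j}$,
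so the bundles $\pi_i$ with $i\ne1$ remain admissible. Extending them,
with $S_1=\emptyset$, gives $\pi'\in\Pi(T_1')$ with
$\pi_1'\subseteq\pi_1$. This proves RAIC.

Take $\pi'\in\Pi(T_1')$. Raising the report to $T_1$ changes no $p_{1,j}$,
so $\pi_1'$ remains admissible for bidder~1. Extending it, with the other
sets empty, gives $\pi\in\Pi(T_1)$ with $\pi_1\supseteq\pi_1'$. This
proves OAIC.
\end{proof}

\paragraph{Uniform bidding.}
Now let $A=\{1,2\}$ and $b_{i,j}=\alpha_iv_{i,j}$. Discard the queries that
neither bidder values. Let $Z_i$ be the set of queries that only bidder
$i$ values, which it always wins for free. (If all values are positive,
then $Z_1=Z_2=\emptyset$.) If there are no other queries, the allocation
never changes, $\alpha_i=T_i$ is an equilibrium, and there is nothing more
to prove.

Among the other queries, those with the same ratio $r_j=v_{1,j}/v_{2,j}$
always have the same winner, so we merge them by adding their values.
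Number the resulting queries so that $r_1>\dots>r_n>0$, and put
\[
L_k=Z_1\cup\{1,\dots,k\},\qquad R_{k+1}=\{k+1,\dots,n\}\cup Z_2
\qquad(0\le k\le n).
\]
Bidder~1 wins $j$ if $r_j>\alpha_2/\alpha_1$ and loses it if
$r_j<\alpha_2/\alpha_1$. So the allocation is always one of
$N_k=(L_k,R_{k+1})$, and either bidder can bring about any $N_k$ by
changing its own multiplier. The value of $N_k$ strictly increases with
$k$ for bidder~1 and strictly decreases for bidder~2.

Bidder $i$ can afford $S$ exactly when its \emph{slack} $s_i(S)$ is
nonnegative, where
\[
s_1(S)=T_1V_1(S)-\alpha_2V_2(S),\qquad
s_2(S)=T_2V_2(S)-\alpha_1V_1(S).
\]
A bidder's slack does not depend on its own multiplier. We always have
$s_1(L_0)\ge0$ and $s_2(R_{n+1})\ge0$, since these bundles are free. By
definition, $(\alpha_1,\alpha_2)$ is an equilibrium with allocation $N_k$
if and only if
\begin{align}
&\alpha_1\ge T_1, && \alpha_2\ge T_2, \label{eq:E1}\\
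&\alpha_1v_{1,j}\ge\alpha_2v_{2,j}\ \text{ for }1\le j\le k,
  && \alpha_1v_{1,j}<\alpha_2v_{2,j}\ \text{ for }k<j\le n, \label{eq:E2}\\
&s_1(L_k)\ge0, && s_1(L_\ell)<0\ \text{ for }k<\ell\le n, \label{eq:E3}\\
&s_2(R_{k+1})\ge0, && s_2(R_\ell)<0\ \text{ for }1\le\ell\le k. \label{eq:E4}
\end{align}
If ties go to bidder~2, the signs in \eqref{eq:E2} become $>$ and $\le$,
which affects nothing below. With $T_2$ fixed, define
\[
I_k=\{T_1>0 : N_k\in\Pi(T_1)\}.
\]

\begin{lemma}\label{lem:interval}
Each $I_k$ is an interval. Moreover, $I_0$ contains all sufficiently small
$T_1>0$, and $I_n$ contains all sufficiently large $T_1$.
\end{lemma}

\begin{proof}
Conditions \eqref{eq:E1}--\eqref{eq:E4} and $T_1>0$ are strict or weak
linear inequalities in $(T_1,\alpha_1,\alpha_2)$. Their solution set is
convex, and so is its projection $I_k$ onto the first coordinate.

Now set $\alpha_1=T_1$ and $\alpha_2=T_2$, so that
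$s_1(S)=-s_2(S)=T_1V_1(S)-T_2V_2(S)$. For small $T_1$ this is negative on
every set $S$ that meets $\{1,\dots,n\}$, singletons included, and
\eqref{eq:E1}--\eqref{eq:E4} hold with $k=0$. For large $T_1$ it is
positive on every such set, and they hold with $k=n$.
\end{proof}

\begin{lemma}\label{lem:overlap}
For $1\le k\le n$, the intervals $I_{k-1}$ and $I_k$ intersect.
\end{lemma}

\begin{proof}
Choose positive numbers $\alpha_1$, $\alpha_2$ and $T_1$, in this order,
to solve
\[
s_2(R_k)=0,\qquad \alpha_1v_{1,k}=\alpha_2v_{2,k},\qquad s_1(L_k)=0.
\]
Thus the bidders tie on query $k$, and whichever wins it breaks even.

Per unit of value, bidder~1 faces the price $0$ on $Z_1$ and the price
$\alpha_2/r_j$ on query $j$. These unit prices strictly increase with $j$
and reach $\alpha_1$ at $j=k$. Their value-weighted mean over $L_\ell$ is
$\alpha_2V_2(L_\ell)/V_1(L_\ell)$. This mean therefore strictly increases
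with $\ell\ge1$, and it is at most $\alpha_1$ at $\ell=k$, where it equals
$T_1$. Hence
\[
T_1\le\alpha_1,\qquad
s_1(L_\ell)>0\ \text{ for }1\le\ell<k,\qquad
s_1(L_\ell)<0\ \text{ for }k<\ell\le n.
\]
The same argument for bidder~2, with unit prices $\alpha_1r_j$ and the
queries in reverse order, gives
\[
T_2\le\alpha_2,\qquad
s_2(R_\ell)>0\ \text{ for }k<\ell\le n,\qquad
s_2(R_\ell)<0\ \text{ for }1\le\ell<k.
\]

Raise $\alpha_1$ by an amount small enough to preserve all these strict
inequalities and the winner of every query other than $k$. Then
\eqref{eq:E1} still holds, and bidder~1 wins query $k$ outright, which
gives \eqref{eq:E2}. The slack $s_1$ is unchanged, which gives
\eqref{eq:E3}. The slack $s_2(R_k)$ drops below zero while
$s_2(R_{k+1})$ stays nonnegative, which gives \eqref{eq:E4}. So
$T_1\in I_k$.

If we slightly raise $\alpha_2$ instead, then bidder~2 wins query $k$,
the slack $s_2$ is unchanged, and $s_1(L_k)$ drops below zero while
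$s_1(L_{k-1})$ stays nonnegative. Now \eqref{eq:E1}--\eqref{eq:E4} hold
with $k-1$ in place of $k$, so $T_1\in I_{k-1}$.
\end{proof}

\begin{theorem}\label{thm:uniform}
For two uniform tCPA bidders with undominated bids, SPA has an equilibrium
at all positive reports, and it is RAIC and OAIC.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:interval} and~\ref{lem:overlap}, the sets
\[
D_k=I_0\cup\dots\cup I_k\qquad\text{and}\qquad U_k=I_k\cup\dots\cup I_n
\]
are intervals. The first contains all sufficiently small reports, and the
second all sufficiently large ones. In particular $D_n=U_0=(0,\infty)$, so
an equilibrium always exists. Let $0<T_1'\le T_1$.

If $N_k\in\Pi(T_1)$, then $T_1\in D_k$, and therefore $T_1'\in D_k$. So
$\Pi(T_1')$ contains some $N_\ell$ with $\ell\le k$. This proves RAIC.

If $N_k\in\Pi(T_1')$, then $T_1'\in U_k$, and therefore $T_1\in U_k$. So
$\Pi(T_1)$ contains some $N_\ell$ with $\ell\ge k$. This proves OAIC.
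\end{proof}

\section{Discussion and future work}

The characterization in \cite[Theorem~3]{lz} amounts to computing the
endpoints of the intervals $I_k$. The proof above shows that the endpoints
are not needed: one common point for each neighboring pair is enough. The
choice of coordinates matters. Condition~1 of \cite{lz} uses the relative
multipliers $\mu_i=\alpha_i/T_i$, and so contains the product $\mu_1T_1$.
In terms of $\alpha_1$ and $\alpha_2$, the convexity is immediate.

Uniform bidding with three or more advertisers was left open in \cite{lz},
and we do not settle it. Our argument relies on having two bidders in two
ways. The allocations form a single chain, and each price is linear in one
multiplier. With more bidders a price is the maximum of several bids, so
the requirement that a larger bundle be unaffordable is no longer a linear
inequality. An extension of this approach would have to address both
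points.

\end{document}
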